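# Certifying a Maximal Ancestral Graph within Its Markov Equivalence Class: Tight Bounds in Terms of Blanketed Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a maximal ancestral graph (MAG) is a set of its edges that no other Markov equivalent MAG contains. For MAGs without undirected edges, this paper determines how far the blanketed edges can be from forming a certificate. A MAG with $n$ nodes and $s\ge1$ blanketed edges has a certificate with at most $(s-1)d+1$ edges, where $d<n$ counts spouses at certain endpoints of blanketed edges. This bound is attained for all $s\ge2$ and $d\ge4$. The minimum size of a certificate can be approximated in polynomial time within a factor $n$, but not within $n^{1-\varepsilon}$ for any fixed $\varepsilon>0$ unless P = NP.

## 1 Introduction

Conditional independence relations identify a causal graph only up to Markov equivalence. To confirm that one proposed member of the class is correct, some of its edges must be checked by other means. For a directed acyclic graph (DAG) it is known exactly which edges these are. They are the covered edges, those that can be reversed individually without leaving the class [Chickering, 1995]. Covered edges also characterize the sets of interventions that verify a DAG [Choo et al., 2022].

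When there are latent variables, DAGs give way to maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002]. For MAGs without undirected edges, [Tian, 2005] showed that an arrowhead can be added or removed without leaving the class exactly on the *blanketed* edges. Conjecture 1 of that paper states that a MAG differs from every other equivalent MAG on one of its blanketed edges. In our terms, it states that the blanketed edges form a *certificate*, a set of edges that singles out the MAG in its class.

[Zhang and Spirtes, 2005] proved that single mark changes connect each class, and conjectured that shared marks never need to be changed. More recently, [Wang and Zhou, 2026] proved that finding all marks implied by a class and given background knowledge is NP-hard, even when the knowledge is one arrowhead. That result concerns the consequences of given knowledge. We ask how little knowledge can determine the whole graph, and how well blanketed edges predict the amount.

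We prove that a weakened form of Tian's conjecture holds, and that the resulting bound on certificates cannot be improved. A MAG with one blanketed edge is determined by that edge. A MAG with two can require linearly many edges. With $n$ nodes and an even number $s\le n/8$ of blanketed edges, the worst case is $\Theta(sn)$. In terms of $s$ and a degree parameter $d\ge4$, we find the worst case exactly. Both conjectures therefore fail. Moreover, unless P = NP, no polynomial-time method always finds a certificate within a factor $n^{1-\varepsilon}$ of the minimum.

Section 2 describes informally how MAGs differ from DAGs in this respect. Section 3 collects definitions and the known results that we use. Section 4 states the new results, which are proved in the Appendix.

## 2 Edges That Must Change Together

Suppose that $P$ has two non-adjacent neighbors and is not a collider between them. In every equivalent MAG, $P$ is then a parent of at least one of the two. An edge $X\leftrightarrow Z$ has the opposite effect, since it forbids every directed path from $X$ to $Z$.

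Once a few bi-directed edges are held fixed, these two effects can interlock. Giving $X$ a new child forces a path toward $Z$ to be cut. The cut forces a new directed edge, and that edge threatens another bi-directed edge. The outcome can be a set of edges that may be changed together although none may be changed alone. Our examples attach many such sets to the same few bi-directed edges.

The reduction in [Wang and Zhou, 2026] also uses fixed bi-directed edges to constrain the spouses of their endpoints. We borrow from it the use of a four-node path to express a disjunction, in (E4) of the Appendix. The additional requirement here is that, apart from the few fixed edges, no edge of the graph may be blanketed.

## 3 Notation, Definitions, and Theorems

All graphs have at most one edge between two nodes, and each edge is directed ($\to$) or bi-directed ($\leftrightarrow$). In particular, **MAG always means a MAG without undirected edges**.

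The terms *parent* and *child* refer to directed edges, and *spouse* to bi-directed edges. Each node counts as its own ancestor and descendant. An edge is *into* $X$ if it has an arrowhead at $X$. An internal node of a path is a *collider* if both its edges on the path are into it. A path $(A,B,C)$ is *unshielded* if $A$ and $C$ are not adjacent.

**Definition 1 (MAG)** *A graph is* ancestral *if no edge between nodes $X$ and $Y$ is into $X$ when $X$ is an ancestor of $Y$. It is a* MAG *if, in addition, any two non-adjacent nodes are m-separated by some set. MAGs with the same m-separations are* Markov equivalent, *or simply* equivalent.

We use m-separation only through the theorems below. A *collider path* is a path whose internal nodes, if any, are all colliders. It is *minimal* if no proper subsequence with the same endpoints is a collider path. It is *inducing* if each internal node is an ancestor of an endpoint.

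**Theorem 1** [Richardson and Spirtes, 2002] *An ancestral graph is a MAG if and only if no inducing path joins two non-adjacent nodes.*

**Theorem 2** [Zhao et al., 2005] *Two MAGs on the same nodes are equivalent if and only if they have the same adjacencies and the same minimal collider paths, regarded as sequences of nodes.*

In particular, equivalent MAGs have the same unshielded colliders.

A path $(Q_0,\ldots,Q_k,X,Y)$ with $k\ge1$ is *discriminating* for $X$ if $Q_0$ is not adjacent to $Y$ and each of $Q_1,\ldots,Q_k$ is a collider and a parent of $Y$.

**Definition 2 (blanketed edge)** [Tian, 2005] *An edge $X\to Y$ or $X\leftrightarrow Y$ of a MAG is* blanketed against $X$ *if*

1. *no directed path with more than one edge leads from $X$ to $Y$;*
2. *each parent of $X$ is a parent of $Y$; and*
3. *each spouse $Z\ne Y$ of $X$ is a spouse or a parent of $Y$, and in the latter case no discriminating path for $X$ ends with $(Z,X,Y)$.*

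*An edge is* blanketed *if it is blanketed against one of its endpoints.*

**Theorem 3** [Tian, 2005] *Let $M$ be a MAG.*

1. *Changing $X\to Y$ to $X\leftrightarrow Y$, or the reverse, gives an equivalent MAG if and only if the edge is blanketed against $X$.*
2. *Reversing $X\to Y$ gives an equivalent MAG if and only if $X$ and $Y$ have the same spouses and, apart from $X$, the same parents.*

## 4 Certifying a MAG

For equivalent MAGs $M$ and $M'$, let $\Delta(M,M')$ be the set of edges of $M$ that carry different marks in $M'$.

**Definition 3 (certificate)** *A set of edges of a MAG $M$ is a* certificate *if it meets $\Delta(M,M')$ for every equivalent MAG $M'\ne M$. We write $c(M)$ for the minimum size of a certificate and $s(M)$ for the number of blanketed edges.*

A certificate is a teaching set in the sense of [Goldman and Kearns, 1995]. By Theorem 3, every certificate contains every blanketed edge, so $c(M)\ge s(M)$. Tian's conjecture asserts equality.

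**Definition 4 (anchor)** *A node $P$ is an* anchor *if some edge $P\leftrightarrow Z$ is blanketed against $P$ but not against $Z$. We write $d(M)$ for the largest number of spouses of an anchor, with $d(M)=1$ if there is no anchor.*

Our first theorem says that a difference between equivalent MAGs that avoids the blanketed edges must still touch two of them.

**Theorem 4** *Let $M\ne M'$ be equivalent MAGs such that no edge of $\Delta(M,M')$ is blanketed in $M$. Then two distinct anchors of $M$ each have a spouse in $M$ that is their child in $M'$.*

So the blanketed edges, together with the bi-directed edges at all anchors but one, always form a certificate. In the worst case no smaller certificate exists.

**Theorem 5** *Every MAG $M$ with $s(M)\ge1$ satisfies*
$$c(M)\le (s(M)-1)\,d(M)+1.$$
*For all $s\ge2$ and $d\ge4$, equality holds for some MAG with $s(M)=s$ and $d(M)=d$.*

For a MAG with $n$ nodes and $s\ge 1$ blanketed edges, this gives $c(M)<sn$. A second, denser construction shows that this bound has the right order.

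**Theorem 6** *For every even $s\ge2$ and every $n\ge8s$, there is a MAG $M$ with $n$ nodes, $s(M)=s$, and $c(M)\ge sn/16$.*

Thus $s(M)=1$ forces $c(M)=1$, while $s(M)=2$ allows $c(M)\ge n/8$. With linearly many blanketed edges, a certificate may have to cover a constant fraction of all pairs of nodes.

Blanketed edges can be recognized in polynomial time [Tian, 2005]. The certificate given by Theorem 4 is therefore an efficiently computable approximation within a factor $n$. The last theorem shows that the exponent in this factor is optimal unless P = NP.

**Theorem 7** *Let the input be a MAG $M$ with $n$ nodes.*

1. *Deciding whether the blanketed edges form a certificate is coNP-complete.*
2. *For each fixed $0<\varepsilon<1$, it is NP-hard to distinguish $c(M)=s(M)$ from $c(M)>n^{1-\varepsilon}s(M)$.*
3. *Given also an integer $K$, deciding whether $c(M)\le K$ is $\Sigma_2^p$-complete.*

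## 5 Conclusion

In a MAG without undirected edges, checking the blanketed edges and the bi-directed edges that meet them is always enough to identify the graph in its class. Checking fewer than $(s-1)d+1$ edges can be insufficient, for every $s\ge2$ and $d\ge4$. Our hardness proofs let the number of blanketed edges grow. We have not determined the complexity of computing $c(M)$ when that number is a fixed constant greater than one.

## Appendix

### The upper bound

**Lemma 1** *Let $M_1$ and $M_2$ be equivalent MAGs, and let $p$ be a collider path between $A$ and $B$ in $M_1$. If every internal node of $p$ is a parent of $B$ in $M_2$, then $A$ and $B$ are adjacent.*

**Proof:** Some subsequence of $p$ is a minimal collider path between $A$ and $B$ in $M_1$. By Theorem 2 it is a collider path in $M_2$. If it had internal nodes, the last one could not be a parent of $B$ in $M_2$. So it is a single edge. □

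For adjacent nodes $P$ and $T$, a *witness* for $(P,T)$ is a path $(Q_0,\ldots,Q_k=P)$, $k\ge1$, that avoids $T$ and has the following properties: its last edge is into $P$, its internal nodes are colliders and parents of $T$, and $Q_0$ is not adjacent to $T$. These are the paths used to define visible edges in [Zhang, 2008].

**Lemma 2** *Suppose $(P,T)$ has no witness in a MAG.*

1. *An edge $P\to T$ is blanketed if it is the only directed path from $P$ to $T$.*
2. *An edge $P\leftrightarrow T$ is blanketed against $P$ if every parent of $P$ is an ancestor of $T$ and no spouse of $P$ is a child of $T$.*

**Proof:** There is no witness with one edge, so all parents and spouses of $P$ other than $T$ are adjacent to $T$. In both cases the parents of $P$ are ancestors of $T$, and hence parents of $T$. No spouse of $P$ is a child of $T$; in case 1 this holds because the graph is ancestral. Finally, a discriminating path forbidden by Definition 2 would become a witness on deleting $T$. □

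In the next two lemmas $M$ and $M'$ are equivalent MAGs, and graphical terms refer to $M$ unless stated otherwise. A node $P$ *gains* $W$ if $P\leftrightarrow W$ is in $M$ and $P\to W$ is in $M'$. A node *loses a parent* if one of its parents in $M$ is not its parent in $M'$. A node that does neither keeps all its arrowheads in $M'$.

**Lemma 3** *Suppose $P$ gains $W$. If $Z$ is a spouse of $P$ and a descendant of $W$, then $(P,Z)$ has no witness.*

**Proof:** A witness followed by $P\leftrightarrow Z$ is a collider path with non-adjacent endpoints. Pass to a minimal collider path $p$ that is a subsequence of it. The last internal node of $p$ is not a parent of $Z$, so it is $P$. Write
$$p=(Q_0,\ldots,Q_k=P,Z),$$
where $Q_1,\ldots,Q_{k-1}$ are parents of $Z$. By Theorem 2, $p$ is also a collider path in $M'$.

Since $P\to W$ is in $M'$, the node $W$ is neither $Z$ nor $Q_{k-1}$. It is not an earlier $Q_i$, since $W\leftrightarrow P$ would shorten $p$. So $W$ is not on $p$.

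The path $(W,P,Z)$ has a collider in $M$ but not in $M'$. Hence $W$ and $Z$ are adjacent, and the edge is $W\to Z$ in $M$. In $M'$ this edge is into $W$, since otherwise $P$ would be an ancestor of $Z$ there.

Let $i\ge0$ be least such that $Q_{i+1},\ldots,Q_k$ are all parents of $W$ in $M'$. Then $i<k$. The path $(Q_i,\ldots,Q_k,W)$ is a collider path in $M$, so $Q_i$ is adjacent to $W$ by Lemma 1. In $M'$ this edge is into $W$, since otherwise $Q_{i+1}$ would be an ancestor of $Q_i$. If $i>0$, the edge is bi-directed in $M'$ by the choice of $i$.

Thus $(Q_0,\ldots,Q_i,W,Z)$ is a collider path in $M'$ whose internal nodes are parents of $Z$ in $M$. Lemma 1 makes $Q_0$ adjacent to $Z$, a contradiction. □

**Lemma 4** *Suppose no edge of $\Delta(M,M')$ is blanketed. Let $\mathcal A$ be a set of nodes closed under taking ancestors, in which some node gains a node or loses a parent. Then $\mathcal A$ contains an anchor that gains a node and has a spouse that loses a parent.*

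**Proof:** Order $\mathcal A$ topologically, and let $P$ be its first node that gains a node or loses a parent.

Suppose $P$ loses a parent. As in [Chickering, 1995] and [Zhang and Spirtes, 2005], consider the last such parent $X$. All edges of a longer directed path from $X$ to $P$ would be present in $M'$, by the choice of $P$ and $X$. This would force $X\to P$ in $M'$, so there is no such path.

Next suppose $(Q_0,\ldots,Q_k=X)$ is a witness for $(X,P)$. The nodes $Q_1,\ldots,Q_k$ are parents of $P$, so they precede $P$ and keep their arrowheads in $M'$. The edge between $X$ and $P$ is into $X$ in $M'$. Hence $(Q_0,\ldots,Q_k,P)$ is a collider path in $M'$, contrary to Lemma 1. By Lemma 2, $X\to P$ is blanketed. This is impossible, as it lies in $\Delta(M,M')$.

So $P$ loses no parent and gains some $W$. Let $U$ be a parent of $P$. We have $U\to P\leftrightarrow W$ in $M$ and $U\to P\to W$ in $M'$. Hence $U$ is adjacent to $W$, and $U\to W$ is in $M'$. In $M$ this edge is not $W\to U$, because $W$ is not an ancestor of $P$. It is not $U\leftrightarrow W$, because $U$ precedes $P$ and so gains nothing. Thus every parent of $P$ is a parent of $W$.

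Among the spouses of $P$ that are descendants of $W$, choose $Z$ with no child among them. By Lemmas 2 and 3, $P\leftrightarrow Z$ is blanketed against $P$. It is therefore also an edge of $M'$, so $Z\ne W$.

By Definition 2, $W$ is adjacent to its descendant $Z$, so $W\to Z$. As $W$ is not a parent of $P$, the edge $P\leftrightarrow Z$ is not blanketed against $Z$. Hence $P$ is an anchor. Finally, $M'$ contains $P\to W$ and $P\leftrightarrow Z$, so $Z$ loses the parent $W$. □

**Proof of Theorem 4:** Since $M\ne M'$, some node gains a node or loses a parent. Lemma 4, applied to the set of all nodes, gives an anchor $P$ that gains a node, and a spouse $Z$ of $P$ that loses a parent. Apply the lemma again to the ancestors of $Z$. This set does not contain $P$, so we obtain a second anchor that gains a node. □

### Adding many arrowheads

**Lemma 5** *Let $L$ be a MAG, and let $N$ be an ancestral graph obtained by making some directed edges of $L$ bi-directed. Suppose that*

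> $(*)$ *every collider path of $N$ that ends at a node $T$, and whose internal nodes are all parents of $T$ in $L$, starts at a node adjacent to $T$.*

*Then $N$ is a MAG equivalent to $L$.*

**Proof:** Fix a topological order of $L$. Replace the edges one at a time, in order of increasing distance between their endpoints in this order. Suppose the current graph $K$ is a MAG equivalent to $L$, and that $P\to T$ is next.

The edges of a longer directed path from $P$ to $T$ in $K$ all span smaller distances, so they remain directed in $N$. This is impossible, as $N$ is ancestral and contains $P\leftrightarrow T$. A witness for $(P,T)$ in $K$, followed by $T$, would violate $(*)$. Hence $P\to T$ is blanketed by Lemma 2, and Theorem 3 applies. □

When checking $(*)$ we need only consider paths with internal nodes. The last edge of such a path is a replaced edge whose head in $L$ is $T$.

### Encoding a system of rules

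A *rule system* $\mathcal R$ has a finite set of variables. Each variable has a *side* in $\{1,\ldots,s\}$ and belongs to one *part*. A *rule* has the form
$$x\Rightarrow y_1\vee\cdots\vee y_q,\qquad q\ge1,$$
where $x,y_1,\ldots,y_q$ lie in one part and have distinct sides. When discussing a rule, we denote these sides by $\sigma_0,\sigma_1,\ldots,\sigma_q$. We require:

- **(R1)** Each variable is the premise $x$ of some rule.
- **(R2)** Each side has at least three variables.
- **(R3)** In each rule, each $y_j$ with $j<q$ is the only variable of its side in its part.

A *solution* is a nonempty subset $S$ of one part that has at most one variable of each side and satisfies every rule: if $x\in S$, then some $y_j\in S$. Let $h(\mathcal R)$ be the minimum size of a set of variables that meets every solution.

We build a graph $L$ on the following nodes.

- Each side $\sigma$ has a node $X_\sigma$ and a *sink* $Z_\sigma$.
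- Each variable $x$ has nodes $A_x$ and $H_x$.
- Each rule has its own nodes $U$, $V_0,\ldots,V_{q-1}$, and $Y_1,\ldots,Y_{q-1}$. The last of these families are called *$Y$-nodes*. We also write $Y_q$ for $A_{y_q}$, which is not a $Y$-node.

The *group* of a variable $y$ consists of $A_y$ and all $Y$-nodes $Y_j$ with $y_j=y$. The *middle nodes* of side $\sigma$ are the nodes $H_y$ and the members of the group of $y$, for all variables $y$ of side $\sigma$.

The edges of $L$ are as follows. An edge listed more than once is included once.

- **(E1)** Any two sinks are spouses.
- **(E2)** $X_\sigma\to Z_\sigma$, and $X_\sigma\to W\to Z_\sigma$ for each middle node $W$ of side $\sigma$.
- **(E3)** $H_x$ is a spouse of every other middle node of its side except $A_x$. Any two $Y$-nodes in one group are spouses.
- **(E4)** For each rule, $Z_{\sigma_1}\leftarrow V_0\to U\to Z_{\sigma_0}$. Both $H_x$ and $Y_1$ are parents of all four nodes of this path.
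- **(E5)** For each rule and $1\le j<q$, $A_{y_j}\to V_j\leftarrow Y_{j+1}$. Each of these three nodes is a parent of $Y_j$, $Z_{\sigma_j}$, and $Z_{\sigma_{j+1}}$.

Each group is complete, and no edge joins different groups of the same side. We will also use the following consequence of (E5).

> $(\dagger)$ Every middle node that is an ancestor of $Y_{j+1}$ has its side among $\sigma_{j+1},\ldots,\sigma_q$.

Let $S$ be a solution or the empty set. For each rule, put $t=0$ if $x\notin S$, and otherwise let $t$ be the least $j$ with $y_j\in S$. The following middle nodes are called *upper*:
$$H_x\ \ (x\notin S),\qquad A_x\ \ (x\in S),\qquad\text{the $Y$-nodes } Y_j\ \ (j\le t).$$
All other middle nodes are *lower*.

Let $L_S$ be $L$ with $V_0\to U$ reversed in each rule with $t>0$. Obtain $M_S$ from $L_S$ by making the following edges bi-directed.

- **(B1)** $X_\sigma\to Z_\sigma$; $X_\sigma\to W$ for upper $W$ of side $\sigma$; and $W\to Z_\sigma$ for lower $W$ of side $\sigma$.
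- **(B2)** In each rule, $V_0\to Z_{\sigma_1}$ if $t=0$, and $U\to Z_{\sigma_0}$ if $t>0$.
- **(B3)** In each rule, for $1\le j<q$:

| Case | Edges made bi-directed |
|---|---|
| $j<t$ | $V_j\to Z_{\sigma_j}$, $\;V_j\to Y_j$, $\;A_{y_j}\to Y_j$ |
| $j=t$ | $V_j\to Z_{\sigma_{j+1}}$ |
| $j>t$ | $V_j\to Z_{\sigma_j}$, $\;V_j\to Z_{\sigma_{j+1}}$ |

**Lemma 6** *$L$ is a MAG. Each $M_S$ satisfies $(*)$ with respect to $L_S$ and is a MAG equivalent to $L$.*

**Proof:** *Step 1: $L$ is a MAG.* A topological order lists the nodes $X_\sigma$, then the nodes $A_x,H_x$, then $V_{q-1},Y_{q-1},\ldots,V_1,Y_1,V_0,U$ for each rule, and finally the sinks. No directed path joins $H_x$ and another middle node. None joins two sinks, or $Y$-nodes of different rules. Since the $Y$-nodes in a group come from different rules, $L$ is ancestral.

Suppose an inducing path joins non-adjacent nodes $E$ and $F$. Its internal nodes are not sinks. The node next to $E$ is not an ancestor of $E$, so it is an ancestor of $F$, and vice versa. There are therefore at least two internal nodes. They are connected by bi-directed edges, so they are middle nodes of one side $\sigma$.

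Each endpoint is then a middle node of side $\sigma$ or a parent of one, and has another middle node of side $\sigma$ as an ancestor. By $(\dagger)$, each endpoint has the form $V_j$ or $Y_j$ with $1\le j<q$ and $\sigma_j=\sigma$, and that ancestor is $A_{y_j}$. In particular, the node next to $E$ is some $A_y$. But edges into $A_y$ come only from $X_\sigma$ and from nodes $H_x$, a contradiction. So $L$ is a MAG by Theorem 1. By Theorem 3(2), $L_S$ is an equivalent MAG.

*Step 2: $M_S$ is ancestral.* It suffices to show that, for each replaced edge, its former tail is not an ancestor of its head in $M_S$.

The only sink reachable from $U$ or $V_0$ is $Z_{\sigma_0}$ if $t=0$, and $Z_{\sigma_1}$ if $t>0$. This settles (B2). It also shows that a lower $H_x$ is not an ancestor of the sink of its side, since $t>0$ in every rule with premise $x$.

For $1\le j\le q$, say that $U$ and the nodes $V_i,Y_i$ with $i<j$ are *below* $Y_j$. A directed path that starts below $Y_j$ stays below $Y_j$ until it reaches a sink. That sink is among $Z_{\sigma_0},\ldots,Z_{\sigma_j}$. The path can reach $Z_{\sigma_j}$ only through $V_{j-1}\to Z_{\sigma_j}$, which requires $j\le t$. Consequently, a $Y$-node $Y_j$ is never an ancestor of $Z_{\sigma_{j+1}}$, and is not an ancestor of $Z_{\sigma_j}$ when it is lower.

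Now let $1\le j<q$. The children of $V_j$ are $Z_{\sigma_{j+1}}$ alone if $j<t$, the two nodes $Y_j,Z_{\sigma_j}$ if $j=t$, and $Y_j$ alone if $j>t$. This settles the edges at $V_j$ in (B3). If $j<t$, the only parent of $Y_j$ is $Y_{j+1}$, so $(\dagger)$ settles the edge between $A_{y_j}$ and $Y_j$.

Consider a lower $A_y$ and a rule with $y=y_j$. Then $j\ne t$. The children of $A_y$ among this rule's own nodes are $V_j$ if $j<t$, the nodes $V_j,Y_j$ if $t<j<q$, and nodes below $Y_q$ if $t<j=q$. By the above, none is an ancestor of $Z_{\sigma_j}$.

Thus no lower node of side $\sigma$ is an ancestor of $Z_\sigma$. The children of $X_\sigma$ are lower, and the upper nodes are parents of $Z_\sigma$. Hence $X_\sigma$ is not an ancestor of $Z_\sigma$ or of an upper node of its side. This settles (B1).

*Step 3: $(*)$ holds.* The head $T$ of a replaced edge is an upper node or a sink.

The upper nodes of a side are pairwise adjacent. Indeed, $H_x$ and $A_x$ are never both upper. Also, the upper nodes other than the nodes $H_x$ lie in a single group, by (R3) and the definition of a solution.

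Suppose $T$ is an upper $A_x$ or $H_x$ of side $\sigma$. The only possible internal node is $X_\sigma$. Edges into $X_\sigma$ come from upper nodes and $Z_\sigma$, so the path starts at a neighbor of $T$.

Suppose $T$ is an upper $Y$-node $Y_j$ of side $\sigma$. Its parents in $L_S$ are $X_\sigma,A_{y_j},V_j,Y_{j+1}$. Among these four nodes, only the first two can be spouses of each other. The edge $Y_{j+1}\to T$ is not replaced. So either the internal nodes lie in $\{X_\sigma,A_{y_j}\}$, or $V_j$ is the only internal node and $j<t$.

- In the first case, the path starts at $X_\sigma$, $Z_\sigma$, an upper node of side $\sigma$, a node $H_x$ of side $\sigma$, or a member of the group of $y_j$.
- In the second case, it starts at $A_{y_j}$, $Y_{j+1}$, or $Z_\sigma$.

All these starting nodes are adjacent to $T$.

Finally, suppose $T=Z_\sigma$. The internal nodes are not sinks. For each side $\tau$, let $D_\tau$ consist of $X_\tau$, the middle nodes of side $\tau$, and all $V_j$ with $1\le j<t$ and $\sigma_j=\tau$. Every bi-directed edge between non-sinks lies inside some $D_\tau$. The only sink with a spouse in $D_\tau$ is $Z_\tau$. This leaves three cases.

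- The internal nodes lie in $D_\sigma$. Then the path starts in $D_\sigma$, or at some $V_j$ or $Y_{j+1}$ with $j\ge1$ and $\sigma_j=\sigma$.
- The only internal node is $U$ with $t>0$, or $V_0$ with $t=0$. Then the path starts at $H_x$ or $Y_1$, and $T$ is $Z_{\sigma_0}$ or $Z_{\sigma_1}$.
- The only internal node is $V_j$ with $j\ge\max(t,1)$. Then both endpoints are among $A_{y_j},Y_{j+1},Z_{\sigma_j},Z_{\sigma_{j+1}}$.

In each case (E1), (E2), (E4), or (E5) makes the start adjacent to $T$. Lemma 5 completes the proof. □

Write $M=M_\emptyset$. In $M$ we have $t=0$ in every rule, the nodes $H_x$ are upper, and all other middle nodes are lower.

**Lemma 7** *The blanketed edges of $M$ are exactly the $s$ edges $X_\sigma\leftrightarrow Z_\sigma$, and its anchors are the nodes $X_\sigma$.*

**Proof:** The node $X_\sigma$ has no parents, and $Z_\sigma$ has no children. By $(*)$ there is no witness for $(X_\sigma,Z_\sigma)$. So the edge is blanketed against $X_\sigma$ by Lemma 2.

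For every other edge $P\to Q$ or $P\leftrightarrow Q$, the table shows why it is not blanketed against $P$. An entry "path" gives a longer directed path from $P$ to $Q$. An entry "parent" gives a parent of $P$ that is not a parent of $Q$. An entry "spouse" gives a spouse of $P$, other than $Q$, that is a child of $Q$ or is not adjacent to $Q$. When $P$ is a middle node, $\sigma$ denotes its side.

| $P$ | $Q$ | Reason |
|---|---|---|
| $Z_\sigma$ | any | parent $U$ of a rule with $\sigma_0=\sigma$ |
| $U$ | $Z_{\sigma_0}$ | parent $V_0$ |
| $V_j$ | its child, $U$ or $Y_j$ | spouse $Z_{\sigma_{j+1}}$ |
| $V_j$ | $Z_{\sigma_{j+1}}$ | parent $Y_{j+1}$ |
| $V_j$, $j\ge1$ | $Z_{\sigma_j}$ | parent $A_{y_j}$ |
| middle node | neither $X_\sigma$ nor adjacent to it | parent or spouse $X_\sigma$ |
| lower node | $Z_\sigma$ or some $H_x$ | parent $X_\sigma$ |
| $A_y$ | $Y_j$ in its group | path through $V_j$ |
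| $Y$-node $Y_j$ | $Y$-node in its group | parent $V_j$ |
| $H_x$ | $Z_\sigma$ | path through $U$ of a rule with premise $x$ |
| $H_x$ | $X_\sigma$ | spouse $A_y$, $y\ne x$ |
| $H_x$ | $H_y$ | spouse $A_y$ |
| $H_x$ | in the group of $y$ | spouse $A_z$, $z\notin\{x,y\}$ |
| $X_\sigma$ | $H_x$ | spouse $Z_\sigma$ |
| $X_\sigma$ | $A_x$ | spouse $H_x$ |
| $X_\sigma$ | $Y$-node $Y_j$ | path through $A_{y_j}$ |

The required rules and variables exist by (R1) and (R2). □

**Lemma 8** $c(M)=s+h(\mathcal R)$.

**Proof:** *Lower bound.* Assign to a variable $x$ of side $\sigma$ the four edges joining $A_x,H_x$ to $X_\sigma,Z_\sigma$. For each rule with premise $x$, also assign to $x$:

- the edge between $V_0$ and $U$;
- all edges of that rule named in (B2) or (B3);
- the edges joining each of its $Y$-nodes $Y_j$ to $X_{\sigma_j}$ and $Z_{\sigma_j}$.

No edge is assigned to two variables, and no blanketed edge is assigned. For a solution $S$, the set $\Delta(M,M_S)$ is nonempty and consists of edges assigned to members of $S$. By Lemma 6, a certificate meets this set. So the variables to which its edges are assigned meet every solution. The certificate also contains the $s$ blanketed edges.

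*Upper bound.* Let $N\ne M$ be an equivalent MAG that contains all edges $X_\sigma\leftrightarrow Z_\sigma$. Let $S_N$ be the set of variables $x$ for which $X_\sigma\to A_x$ is not in $N$, where $\sigma$ is the side of $x$. We show that $S_N$ contains a solution, using two facts about $N$.

- If $(E,F,G)$ is an unshielded non-collider in $M$, and its first edge is into $F$ in $N$, then $F\to G$ is in $N$.
- Any edge between $Z_\sigma$ and a descendant of $X_\sigma$ in $N$ is into that descendant.

We claim that if $X_{\sigma_0}\to H_x$ is in $N$, then each rule with premise $x$ has some $y_j\in S_N$. Suppose not, and argue in $N$. Then $X_{\sigma_j}\to A_{y_j}$ for all $1\le j\le q$, and in particular $X_{\sigma_q}\to Y_q$.

Assume $X_{\sigma_{j+1}}\to Y_{j+1}$. The first fact gives $Y_{j+1}\to V_j$. By the second, the edge between $V_j$ and $Z_{\sigma_{j+1}}$ is into $V_j$. If $j\ge1$, the first fact now gives $V_j\to Y_j$, and it also gives $A_{y_j}\to V_j$. So $X_{\sigma_j}$ is an ancestor, and hence a parent, of $Y_j$. By downward induction, the edge between $V_0$ and $Z_{\sigma_1}$ is into $V_0$.

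The first fact then gives $V_0\to U\to Z_{\sigma_0}$. It also gives $H_x\to U$. Thus $X_{\sigma_0}$ is an ancestor of its spouse $Z_{\sigma_0}$, a contradiction that proves the claim.

If $x\in S_N$ has side $\sigma$, the unshielded non-collider $(A_x,X_\sigma,H_x)$ forces $X_\sigma\to H_x$. So $S_N$ satisfies every rule. The unshielded non-colliders $(A_x,X_\sigma,A_y)$ show that it has at most one variable of each side. By Theorem 4 and Lemma 7, some edge $X_\sigma\to H_x$ is in $N$. Hence $S_N\ne\emptyset$ by (R1) and the claim. A nonempty intersection of $S_N$ with a part is a solution.

It follows that the blanketed edges, together with the edges $X_\sigma\to A_x$ for $x$ in a set that meets all solutions, form a certificate. □

### The remaining theorems

**Proof of Theorem 5:** Put $s=s(M)$ and $d=d(M)$. Each blanketed edge accounts for at most one anchor, so there are at most $s$ anchors. Each anchor has at most $d-1$ bi-directed edges that are not blanketed. The certificate described after Theorem 4 therefore has at most
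$$s+(s-1)(d-1)=(s-1)d+1$$
edges.

For equality, let $s\ge2$ and $d\ge4$. Take $d-1$ parts, each with one variable of every side. For each variable $x$, include the rule with premise $x$ whose conclusion lists the other $s-1$ variables of its part. Conditions (R1)–(R3) hold.

The solutions are the subsets of a part with at least two elements, so $h(\mathcal R)=(s-1)(d-1)$. The spouses of $X_\sigma$ in $M_\emptyset$ are $Z_\sigma$ and $d-1$ nodes $H_x$. Lemmas 7 and 8 give the result. □

**Proof of Theorem 6:** Put $k=s/2$ and $m=\lfloor(n-2s)/6\rfloor$, so that $m\ge s\ge2$. Let $i,l$ range over $\{1,\ldots,k\}$, let $u,v$ range over $\{\pm1,\ldots,\pm m\}$, and let $\sigma,\tau$ range over $\{+,-\}$.

Define a new graph $L$ with four layers of nodes $X_i^\sigma$, $W_u^\sigma$, $V_u$, $Z_i^\sigma$. Its directed edges, for all values of the indices, are
$$X_i^\sigma\to W_u^\sigma,\quad X_i^\sigma\to Z_l^\sigma,\quad W_u^\sigma\to V_u,\quad W_u^\sigma\to Z_i^\tau,\quad V_u\to Z_i^\tau.$$
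Its bi-directed edges are
$$W_u^\sigma\leftrightarrow W_v^\sigma\ \ (|u|\ne|v|),\qquad Z_i^\sigma\leftrightarrow Z_l^\tau\ \ (i\ne l).$$

Directed edges go to later layers and bi-directed edges stay within a layer, so $L$ is ancestral. The internal nodes of a collider path lie in one layer, and its endpoints lie in that layer or earlier ones. No internal node is then an ancestor of an endpoint, so $L$ is a MAG.

Let $f(i,u)\in\{+,-\}$ satisfy $f(i,-u)=-f(i,u)$. Obtain $M_f$ by making bi-directed all edges $X_i^\sigma\to Z_i^\sigma$ and, whenever $f(i,u)=\sigma$, the three edges
$$X_i^\sigma\to W_u^\sigma,\qquad W_u^{-\sigma}\to Z_i^{-\sigma},\qquad V_u\to Z_i^{-\sigma}.$$

If $f(i,u)=-\sigma$, neither $V_u$ nor $W_u^\sigma$ is an ancestor of $Z_i^\sigma$ in $M_f$. These $W_u^\sigma$ are the only children of $X_i^\sigma$ outside the last layer, so $X_i^\sigma$ is not an ancestor of $Z_i^\sigma$ either. The remaining replaced edges join consecutive layers. Hence $M_f$ is ancestral.

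We check $(*)$. If $T=W_u^\sigma$, the only internal node is some $X_i^\sigma$. Its spouses are $Z_i^\sigma$ and the nodes $W_v^\sigma$ with $f(i,v)=\sigma$, and these are pairwise adjacent.

If $T=Z_i^\sigma$, the nodes not adjacent to $T$ are $Z_i^{-\sigma}$ and the nodes $X_l^{-\sigma}$. There are two possibilities for the internal nodes.

- They consist of a single $V_u$ that is a spouse of $T$. Then $Z_i^{-\sigma}$ is a child of $V_u$, and no $X_l^{-\sigma}$ is adjacent to $V_u$.
- They lie in the first two layers and have superscript $\sigma$. Every edge into such a node comes from a node with superscript $\sigma$.

Thus $(*)$ holds, and all the $M_f$ are equivalent MAGs by Lemma 5.

Since $2^m\ge k$, we can fix $f$ with distinct rows $f(i,\cdot)$. The $2k$ edges $X_i^\sigma\leftrightarrow Z_i^\sigma$ are blanketed by $(*)$ and Lemma 2. The following table, read as in Lemma 7, excludes all other edges.

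| $P$ | $Q$ | Reason |
|---|---|---|
| $Z_i^\sigma$ | $Z_l^\tau$ | spouse $Z_l^{-\tau}$ |
| $Z_i^\sigma$ | in an earlier layer | parent $V_u$ with $f(i,u)=\sigma$ |
| $V_u$ | child $Z_i^\sigma$ | spouse $Z_i^{-\sigma}$ |
| $V_u$ | spouse $Z_i^\sigma$ | parent $W_u^\sigma$ |
| $W_u^\sigma$ | $V_u$ or $Z_i^{-\sigma}$ | parent or spouse $X_1^\sigma$ |
| $W_u^\sigma$ | child $Z_i^\sigma$ | path through $V_u$ |
| $W_u^\sigma$ | spouse $Z_i^\sigma$ | parent $X_i^\sigma$ |
| $W_u^\sigma$ | $W_v^\sigma$ | spouse $W_{-v}^\sigma$ |
| $W_u^\sigma$ | spouse $X_i^\sigma$ | spouse $W_v^\sigma$ with $v\ne\pm u$, $f(i,v)=-\sigma$ |
| $X_i^\sigma$ | child $W_u^\sigma$ | spouse $W_{-u}^\sigma$ |
| $X_i^\sigma$ | spouse $W_u^\sigma$ | spouse $Z_i^\sigma$ |
| $X_i^\sigma$ | $Z_l^\sigma$, $l\ne i$ | path through $W_u^\sigma$ with $f(i,u)=-\sigma$, $f(l,u)=\sigma$ |

For $1\le j\le m$, negating $f(i,j)$ and $f(i,-j)$ gives a different equivalent MAG. Every changed edge joins one of $X_i^\pm,Z_i^\pm$ to one of $W_{\pm j}^\pm,V_{\pm j}$. We obtain $km$ disjoint sets of non-blanketed edges, each of which a certificate must meet. Therefore
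$$c(M_f)\ge k(m+2)\ge\frac s2\cdot\frac{n-2s}{6}\ge\frac{sn}{16}.$$
The graph has $4k+6m\le n$ nodes. Adding isolated nodes changes neither $s(M_f)$ nor $c(M_f)$. □

**Proof of Theorem 7:** Whether a graph is a MAG equivalent to $M$ can be tested in polynomial time [Ali et al., 2009]. So the problems in statements 1 and 3 belong to coNP and $\Sigma_2^p$, respectively.

Let $\varphi$ be a 3-CNF formula with at least one clause. Form a part with a variable $g$, a variable $\ell$ for each literal, and a variable $o_{C,\ell}$ for each literal $\ell$ of each clause $C$. Complementary literals share a side, and every other variable has a side to itself. The rules are
$$g\Rightarrow\bigvee_{\ell\in C}o_{C,\ell}\quad\text{for each clause }C,\qquad o_{C,\ell}\Rightarrow\ell,\qquad \ell\Rightarrow g.$$

Every solution contains $g$, and hence a consistent set of literals that meets every clause. Conversely, a satisfying assignment gives a solution, consisting of $g$, the true literals $\ell$, and their variables $o_{C,\ell}$.

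Take $m\ge3$ copies of this part, using the same $s$ sides in every copy. Conditions (R1)–(R3) hold. By Lemmas 7 and 8, the resulting MAG has $s(M)=s$ and
$$c(M)=\begin{cases}s&\text{if $\varphi$ is unsatisfiable,}\\ s+m&\text{if $\varphi$ is satisfiable.}\end{cases}$$
This proves statement 1.

Let each part contribute $n_0$ nodes, put $b=2s+n_0$, and take $m=b^{\lceil2/\varepsilon\rceil}$. The construction has polynomial size for fixed $\varepsilon$. We have $m\le n\le bm$ and $b^2\le n^\varepsilon$. In the satisfiable case,
$$\frac{c(M)}{s}>\frac mb\ge\frac n{b^2}\ge n^{1-\varepsilon}.$$
This proves statement 2.

For statement 3, it is $\Sigma_2^p$-complete to decide whether some assignment to designated Boolean variables $u_1,\ldots,u_a$ makes a 3-CNF formula $\varphi$ unsatisfiable [Stockmeyer, 1976]. Extend the part above as follows. For each literal $\ell$ of a designated variable, add a variable $p_\ell$ with a side to itself, and the rules
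$$\ell\Rightarrow p_\ell,\qquad p_\ell\Rightarrow p_{\neg\ell}\vee g.$$

The $a$ pairs $\{p_{u_i},p_{\neg u_i}\}$ are disjoint solutions. So a set of at most $a$ variables that meets all solutions of this part must consist of one member of each pair. Such a choice $F$ defines an assignment $\alpha$ to $u_1,\ldots,u_a$, in which $\ell$ is false exactly when $p_\ell\in F$.

A solution that avoids $F$ contains $g$. Its literals are consistent, meet every clause, and agree with $\alpha$. So $\alpha$ extends to a satisfying assignment. Conversely, a satisfying extension of $\alpha$ gives a solution that avoids $F$: add the variables $p_\ell$ of the true designated literals to the solution described earlier.

Thus $a$ variables can meet all solutions of the part if and only if some $\alpha$ makes $\varphi$ unsatisfiable. Take three copies of the part, so that (R1)–(R3) hold. By Lemma 8, such an $\alpha$ exists if and only if $c(M)\le s+3a$, where $s$ is the number of sides. □
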